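# Two Plateaus: Prior-Precision Transfer When Data Outnumber Width

Claude

*Autonomous unpublished manuscript*

## Abstract

σTransfer chooses the prior precision of a Laplace approximation on a narrow network and reuses it on a wide one. Its guarantees let the width grow with the training set fixed, yet a cheap proxy usually has far fewer neurons than there are examples. We determine what the evidence selects in that regime. Take a Gaussian-initialized ReLU layer on the $d$-sphere, and data drawn from its infinite-width prior with precision $\lambda_0$. Networks somewhat wider than the data select $\lambda_0$. Networks somewhat narrower than the data select $(1+o_d(1))(d/3)\lambda_0$, however large they are. The bias is the reciprocal of the exponent in the width scaling law. Narrow proxies therefore agree with one another on a value that makes a wide target overconfident. We give a label-free correction and prove that it also works for non-uniform features. The proofs assume no Gaussian equivalence. They also show that ridgeless regression with ReLU kernels in a fixed, sufficiently large dimension has bounded variance, with the leading constant predicted by Gaussian heuristics.

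## 1 Introduction

The uncertainty of a Laplace approximation is set by its prior precision $\lambda$, which is often chosen by maximizing the evidence (MacKay, 1992). Bergna et al. (2026) introduced σTransfer, a width normalization of the prior under $\mu$P that allows this search to run on a small proxy. For a fixed training set, they give conditions under which the selected precision converges as the width grows.

A useful proxy is not in that regime. In their image experiments it has 128 units per layer and 5,000 training examples. Does a proxy that stays narrower than its data select the same precision as a wide target?

We show that it does not, even when the infinite-width prior is exactly right. Write $n$ for the width, $m$ for the number of examples and $\beta=3/d$. The best squared loss attainable at width $n$ is of order $n^{-\beta}$, and the same exponent governs the selected precision $\lambda^\star$:

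$$
\underbrace{n\ge m^{1+5\beta}\ \Longrightarrow\ \lambda^\star\to\lambda_0}_{\text{wide plateau}},
\qquad
\underbrace{m\ge n^{1+5\beta}\ \Longrightarrow\ \lambda^\star\approx\lambda_0/\beta}_{\text{narrow plateau}}.
$$

We make three contributions.

1. *Two plateaus.* We prove both implications, with $m$ and $n$ growing together. The gap of about $\log_2(d/3)$ bits cannot be detected by comparing two narrow proxies.
2. *Corrected transfer.* Regressing each neuron of the proxy on the others measures the bias without labels. Removing it recovers the target's precision.
3. *Projections onto actual neurons.* We approximate the projection onto $n$ random neurons using only symmetry and spectral decay. This also gives a tempered-overfitting theorem for kernel interpolation in fixed dimension.

## 2 Related work

The closest result is the evidence-transfer corollary of Bergna et al. (2026). It fixes the data, so it does not conflict with ours. Wen et al. (2026) study hyperparameter transfer across both width and training horizon.

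Finite width acts as an implicit ridge penalty. Jacot et al. (2020) show this for Gaussian features, and Dereziński et al. (2020) compute the expected projection for sub-Gaussian sketches. Our approximate projection and its leave-one-out derivation follow these works. Defilippis et al. (2024) treat power-law spectra under a concentration assumption on quadratic forms of the features. We make no such assumption. The duality between neurons and examples that we use appears in Bahri et al. (2024).

By this duality, the bias equals the variance of a kernel interpolant. For eigenvalues $i^{-1-\beta}$, Mallinar et al. (2022) predicted from a Gaussian ansatz that this variance tends to $\beta$. For actual kernels in fixed dimension, constant lower bounds are known (Rakhlin and Zhai, 2019; Haas et al., 2023). The best upper bound we know, due to Barzilai and Shamir (2024), grows like $n^{2\beta}$ up to logarithms. We obtain a bound independent of $n$ that is sharp as $\beta\to0$.

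## 3 Preliminaries

**Last-layer Laplace under σTransfer.** For $x$ on the unit sphere $S^d\subset\mathbb R^{d+1}$, let

$$
f_n(x)=\sum_{j=1}^n c_jh_j(x),\qquad h_j(x)=\operatorname{ReLU}(u_j\cdot x),\qquad c\sim\mathcal N\big(0,(n\lambda)^{-1}I\big).
$$

This is the $\mu$P readout $n^{-1}a^\top h$ with the σTransfer scale $S_a=nI$, written in $c=a/n$. The hidden layer is frozen.

**Assumption 1 (Features).** The rows $u_j$ are independent copies of $\sqrt{d+1}\,Rw$, where $R>0$ and $w\in S^d$. Relative to the uniform law, $w$ has a density with values in $[1/B,B]$. Moreover $\mathbb E[R^4+R^{-4}\mid w]\le B$ and $\mathbb ER^{-d}<\infty$.

The *Gaussian initialization* $u_j\sim\mathcal N(0,I)$ satisfies this with $B=4$ for $d\ge10$.

**Data.** The inputs $x_1,\dots,x_m$ are independent and uniform. The labels are $y_i=f(x_i)+\varepsilon_i$, with $\varepsilon_i\sim\mathcal N(0,\tau^2)$ and known $\tau>0$. The function $f$ is a centred Gaussian process with covariance $\lambda_0^{-1}\mathbb E[h_1(x)h_1(x')]$, which is the infinite-width prior. Inputs, noise, neurons and $f$ are mutually independent.

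**Evidence.** Put $H_{ij}=h_j(x_i)$ and $\mathsf K_n=HH^\top/n$. The Laplace evidence is exact here and equals $\mathcal E(\lambda)=\log\mathcal N(y;0,\mathsf K_n/\lambda+\tau^2I)$. Differentiating gives MacKay's formula

$$
2\frac{d\mathcal E}{d\log\lambda}=\gamma(\lambda)-n\lambda\|\hat c_\lambda\|^2, \tag{1}
$$

where $\gamma(\lambda)=\operatorname{tr}\mathsf K_n(\mathsf K_n+\lambda\tau^2)^{-1}$ and $\hat c_\lambda=(H^\top H+n\lambda\tau^2)^{-1}H^\top y$.

The fixed-checkpoint score of Bergna et al., for a head fitted at $\lambda_0$, satisfies (1) with $\hat c_{\lambda_0}$ in place of $\hat c_\lambda$. We let $\lambda^\star$ maximize either criterion over a fixed compact interval $\Lambda\subset(0,\infty)$ containing $[\lambda_0/2,d^2\lambda_0]$.

## 4 Method: correcting a narrow proxy

This section gives the intuition and defines the correction. Section 5 states the guarantees.

**The transfer problem.** With abundant data every coefficient is well determined, so $\gamma\approx n$. Equation (1) then gives $1/\lambda^\star\approx\|c\|^2$, where $c$ holds the coefficients of the projection of $f$ onto the neurons. Transfer requires $\|c\|^2\approx1/\lambda_0$. When the spectrum decays slowly, however, $n$ neurons resolve only about $\beta n$ modes of $f$. The evidence counts $n$ parameters but finds the signal of $\beta n$, and so it chooses too tight a prior.

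**The correction.** A fresh neuron has the same second moments as $\sqrt{\lambda_0}f$. Each neuron can therefore serve as a task whose precision is known to be one. With $\Theta=(H^\top H)^{-1}$, regressing neuron $i$ on the others gives the coefficients $-\Theta_{ij}/\Theta_{ii}$. Define

$$
\widehat Q_n=\frac1n\sum_{i\ne j}\Big(\frac{\Theta_{ij}}{\Theta_{ii}}\Big)^2,
\qquad
\lambda^{\rm corr}=\widehat Q_n\,\lambda^\star. \tag{2}
$$

This costs one $n\times n$ inversion on the proxy.

## 5 Theoretical guarantees

The dimension $d$ is fixed and larger than a constant depending on $B$. Formal statements and proofs are in Appendix B.

**Theorem 1 (Wide plateau; informal).** *If $m\to\infty$ and $n\ge m^{1+5\beta}$, then $\lambda^\star\to\lambda_0$.*

**Theorem 2 (Narrow plateau; informal).** *If $n\to\infty$ and $m\ge n^{1+5\beta}$, then $\lambda^\star/\lambda_0$ is of order $d$. For the Gaussian initialization it equals $d/3$, up to a relative error $O(d^{-1/2}\log^3d)$.*

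The key observation is that a neuron's distance from the span of the others can only fall when neurons are added. If its typical value falls slowly with width, it must be concentrated. A slow scaling law thus supplies the concentration that is usually assumed.

**Theorem 3 (Corrected transfer; informal).** *In the regime of Theorem 2, $\lambda^{\rm corr}=\lambda_0$ up to the same relative error, for every feature law in Assumption 1.*

**Proposition 1 (Cost of the bias; informal).** *For the Gaussian initialization, an infinitely wide target using precision $\lambda_0/\beta$ reports a mean posterior variance of about $\beta$ times the smallest achievable mean squared error.*

**Corollary 1 (Tempered overfitting; informal).** *For a dot-product kernel on a sphere with eigenvalues asymptotic to $ai^{-1-\beta}$ and $\beta$ small, interpolating unit-variance noise has risk close to $\beta$ at all large sample sizes.*

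**Scope.** The results concern evidence selection for a frozen ReLU layer with independent neurons and a Gaussian likelihood. Appendix A lists what is not covered.

## 6 Conclusion

Width normalization makes the prior converge, but the evidence also depends on how the width compares with the amount of data. Below the data size, the selected precision settles at a second value, displaced by the scaling exponent. Stability across small proxies therefore does not certify transfer. In the model studied here, the proxy can measure the displacement and remove it.

## Appendix A. Limitations and future work

We identify the constant $d/3$ only to leading order in $d$. The width beyond which the estimates hold depends on $d$ and may be large. We do not treat the window between the two plateaus, misspecified priors, validation-based selection, or features trained on the same labels. We report no experiments and make no claim about the size of the effect in the experiments of Bergna et al.

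## Appendix B. Proofs of the theoretical statements

Write $h_j=R_j\phi_{w_j}$, where $\phi_w(x)=\sqrt{d+1}\operatorname{ReLU}(w\cdot x)$ is viewed in $L^2(S^d)$. Let $K_0=\mathbb E\,\phi_w\otimes\phi_w$ for uniform $w$, where $(u\otimes v)x=u\langle v,x\rangle$.

On spherical harmonics of degree $k$, the eigenvalue of $K_0$ is asymptotic to $C_dk^{-d-3}$ for even $k$ and is zero for odd $k\ge3$ (Bach, 2017, Appendix D). The multiplicities are asymptotic to a constant times $k^{d-1}$. The ordered eigenvalues therefore satisfy

$$
\mu_i\sim a\,i^{-\alpha},\qquad \alpha=1+\beta,\quad a>0.
$$

Sections B.1 and B.2 use only this asymptotic and the fact that $\langle\phi_w,\phi_{w'}\rangle$ is a continuous function of $w\cdot w'$. They hold for any such feature map and any sufficiently small $\beta>0$.

**Conventions.** Put $\delta=\beta\log(1/\beta)$ and $\eta=\sqrt\beta\log^3(1/\beta)$. Constants $C$ depend only on $B$. Inequalities hold for $\beta\le\beta_0(B)$ and all sufficiently large $n$. The threshold for $n$, and the symbols $O$, $o$, $O_P$, $o_P$, may depend on every fixed parameter, including $d$. For a random variable, $\|\cdot\|_p$ is its $L^p$ norm.

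Rotations act isometrically on the span of the features and commute with $K_0$. Hence, for bounded $g$ and every $w$,

$$
\langle\phi_w,g(K_0)\phi_w\rangle=\operatorname{tr}K_0g(K_0). \tag{3}
$$

Let $D_q(\kappa)=\sum_i(\mu_i/(\mu_i+\kappa))^q$. Comparison with integrals gives, as $\kappa\to0$,

$$
D_1(\kappa)\sim I_\beta(a/\kappa)^{1/\alpha},\qquad D_2(\kappa)\sim\frac\beta\alpha D_1(\kappa),\qquad I_\beta=\frac{\pi/\alpha}{\sin(\pi/\alpha)}.
$$

Define $\kappa_n$ by $D_1(\kappa_n)=n$, and set $e_n=n\kappa_n$. Since $|\beta I_\beta-1|\le C\beta^2$,

$$
e_n\sim aI_\beta^\alpha n^{-\beta},\qquad \sum_{i>n}\mu_i\ge(1-C\delta)e_n. \tag{4}
$$

Let $w,w_1,w_2,\dots$ be independent directions as in Assumption 1. Write $\phi=\phi_w$, $\phi_j=\phi_{w_j}$ and $K=\mathbb E\,\phi\otimes\phi$, so that $K_0/B\preceq K\preceq BK_0$. Let $P_n$ project onto the span of $\phi_1,\dots,\phi_n$, and put

$$
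r_n=P_n^\perp\phi,\qquad k_n=\|r_n\|^2,\qquad T_n=P_n^\perp KP_n^\perp .
$$

Averaging $r_n\otimes r_n$ over $w$ gives $T_n$.

### B.1 Projection onto random neurons

**Lemma 1 (Residuals concentrate).** *With $X=k_n/e_n$, we have $\|X-1\|_4+\|X^{-1}-1\|_4\le C\delta$.*

*Proof.* Fix $w$ and let $F_n(t)=\mathbb P(k_n>t\mid w)$. The distance to a span is at most the distance to the span of any subgroup of neurons. Disjoint subgroups are independent, so

$$
F_n(t)\le F_{n'}(t)^M\qquad\text{whenever } n\ge Mn'. \tag{5}
$$

We first show that two quantile bounds suffice, if they hold uniformly in $w$ for all large $n$:

$$
\text{(U)}\quad F_n\big((1+C\delta)e_n\big)\le1-\beta,
\qquad
\text{(L)}\quad F_n\big((1-C\delta)e_n\big)\ge\tfrac12 .
$$

*Upper tail.* For $1\le s\le\sqrt n$, apply (5) with $M=\lceil s/\beta\rceil$ and $n'=\lfloor n/M\rfloor$. By (4), $e_{n'}\le(1+C\delta)s^\beta e_n$. Thus (U) gives

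$$
\mathbb P\big(X>(1+C\delta)s^\beta\big)\le e^{-s}.
$$

The remaining tail is negligible because $X\le\operatorname{tr}K_0/e_n=O(n^\beta)$. Since $s^\beta\le1+\beta s$, we obtain $\|(X-1)_+\|_4\le C\delta$.

*Lower tail.* By (5) and (L), $F_n((1-C\delta)e_{Mn})\ge2^{-1/M}\ge1-1/M$ for every integer $M\ge1$. Taking $M=\lceil s\rceil$ and using (4),

$$
\mathbb P\big(X^{-1}\ge(1+C\delta)s^\beta\big)\le1/s\qquad(s\ge1).
$$

For $\beta\le1/8$ this integrates to $\|(X^{-1}-1)_+\|_4\le C\delta$. The two one-sided bounds imply the lemma.

*The quantiles for uniform directions.* Here $F_n$ does not depend on $w$. Let $S_n=\sum_{j\le n}\phi_j\otimes\phi_j$ and $\ell=\langle\phi,(S_n+z)^{-1}\phi\rangle$ for $z>0$. Following Mourtada and Rosasco (2022), the Sherman–Morrison formula, exchangeability and concavity give

$$
\mathbb E\frac{\ell}{1+\ell}=\frac{\mathbb E\operatorname{tr}S_{n+1}(S_{n+1}+z)^{-1}}{n+1}\le\frac{D_1(z/(n+1))}{n+1}. \tag{6}
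$$

Also $k_n\le z\ell$, because $P_n^\perp\preceq z(S_n+z)^{-1}$. The choice $z=e_n/\beta$ yields

$$
\mathbb E\frac X{1+\beta X}\le\beta^{-\beta/\alpha}+o(1)\le1+2\delta .
$$

Markov's inequality at $X=1+10\delta$ proves (U).

Next, $P_n$ has rank at most $n$, so $\mathbb Ek_n=\mathbb E\operatorname{tr}P_n^\perp K_0\ge\sum_{i>n}\mu_i$. By (4), $\mathbb EX\ge1-C\delta$. Together with the upper tail this gives $\mathbb E(1-X)_+\le C\delta$, and Markov's inequality proves (L).

*The quantiles in general.* Each of the two direction laws, the given one and the uniform one, contains the other as a mixture component of weight $1/B$. Let $F^0$ denote the survival function for uniform directions. Counting the samples drawn from that component gives, uniformly in $w$ and $t$,

$$
F^0_{\lceil2Bn\rceil}(t)-o(1)\le F_n(t)\le F^0_{\lfloor n/(2B)\rfloor}(t)+o(1).
$$

Since $(2B)^\beta\le1+C\delta$, the uniform case of the lemma implies (U) and (L). ∎

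In particular, the neurons are almost surely linearly independent, and $\mathbb Ek_n$ is of order $n^{-\beta}$.

**Lemma 2 (Few directions are missed).** *For all $s\ge1$, the expected number of eigenvalues of $T_n$ above $s\kappa_n$ is at most $Cne^{-\sqrt s/C}$. Consequently, for $2\le p\le7$,*

$$
\mathbb E\operatorname{tr}T_n^p\le Cn\kappa_n^p,\qquad
\mathbb E\operatorname{tr}\big(T_n^2\mathbf 1\{T_n>s\kappa_n\}\big)\le Cn\kappa_n^2e^{-\sqrt s/C}. \tag{7}
$$

*Proof.* Put $\kappa'=s\kappa_n$. We may assume $\kappa'\le\|K\|$. Let $\psi_j=(K+\kappa')^{-1/2}\phi_j$ and $b=BD_1(\kappa')$. By (3), $\|\psi_j\|^2\le b$. We also have $1/2\le b\le2Bn/\sqrt s$. The upper bound holds because $\sqrt\kappa D_1(\kappa)$ is continuous and asymptotic to a negative power of $\kappa$ as $\kappa\to0$. Define

$$
Z=\sum_{j\le n}Z_j,\qquad Z_j=\frac1n\big(\mathbb E\,\psi_j\otimes\psi_j-\psi_j\otimes\psi_j\big).
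$$

Let $u\ne0$ lie in the spectral subspace of $T_n$ above $\kappa'$. Then $u$ is orthogonal to every $\phi_j$, so $v=(K+\kappa')^{1/2}u$ satisfies

$$
\langle v,Zv\rangle=\langle u,Ku\rangle>\tfrac12\|v\|^2 .
$$

It therefore suffices to count the eigenvalues of $Z$ above $1/2$.

Put $\theta=n/(4b)\ge\sqrt s/(8B)$ and $V=\sum_j\mathbb EZ_j^2\preceq(b/n)\mathbb E\,\psi_1\otimes\psi_1$. Then

$$
\|\theta Z_j\|\le\tfrac12,\qquad\theta^2\|V\|\le\theta/4,\qquad\theta^2\operatorname{tr}V\le n/16 .
$$

Independent symmetric matrices satisfy $\mathbb E\operatorname{tr}e^{\sum Y_j}\le\operatorname{tr}\exp\sum\log\mathbb Ee^{Y_j}$ (Tropp, 2015, Lemma 3.5.1). We argue as in Chapter 7 of that work. Using $e^x\le1+x+x^2$ for $|x|\le1$,

$$
\mathbb E\operatorname{tr}(e^{\theta Z}-\theta Z-I)\le\operatorname{tr}(e^{\theta^2V}-I)\le\frac n{16}e^{\theta/4}.
$$

Each eigenvalue above $1/2$ contributes at least $e^{\theta/2}/C$ to the left side. Their expected number is thus at most $Cne^{-\theta/4}$. To justify this in infinite dimension, apply it to increasing finite-dimensional compressions and use monotone convergence of the counts.

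For (7), integrate the counting bound. Eigenvalues below $\kappa_n$ contribute at most $\kappa_n^{p-1}\mathbb E\operatorname{tr}T_n$, and $\mathbb E\operatorname{tr}T_n=\mathbb Ek_n\le2n\kappa_n$. ∎

**Lemma 3 (One neuron has little influence).** *The quotient $\rho_n=\langle r_n,Kr_n\rangle/k_n$ satisfies $\mathbb E\rho_n^2\le C\beta\eta^2\kappa_n^2$.*

*Proof.* We drop the index $n$ and put $Y=\rho/\kappa$. Jensen's inequality gives $\rho^6k\le\langle r,T^6r\rangle$, whose mean is $\mathbb E\operatorname{tr}T^7$. So $\mathbb E[Y^6X]\le C$ by (7). With Lemma 1,

$$
\mathbb E[Y^3/X]\le\big(\mathbb E[Y^6X]\;\mathbb EX^{-3}\big)^{1/2}\le C .
$$

Let $M=\lceil\beta^{-4}\rceil$ and $r'=r_{Mn}$. Then $r'$ lies in the range of $P_n^\perp$ and $\|r-r'\|^2=k_n-k_{Mn}$. Split $T=T_>+T_\le$ at the level $s\kappa$, where $s$ is a large constant times $\log^2(1/\beta)$. Writing $r=r'+(r-r')$ in the term with $T_\le$,

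$$
\langle r,Kr\rangle\le\underbrace{\langle r,T_>r\rangle+2\langle r',Kr'\rangle}_{=:\ \kappa eY_1}+\underbrace{2s\kappa(k_n-k_{Mn})}_{=:\ \kappa eY_2}.
$$

By (7),

$$
\mathbb EY_1=\frac{\mathbb E\operatorname{tr}T_>^2+2\,\mathbb E\operatorname{tr}T_{Mn}^2}{n\kappa^2}\le C\beta^4 .
$$

By Lemma 1 and (4), $\|Y_2\|_4\le Cs\delta$, because $1-M^{-\beta}\le C\delta$. Hence $\|Y_2/X\|_2\le Cs\delta\le C\sqrt\beta\,\eta$.

Finally $YX\le Y_1+Y_2$, so $W=(Y-Y_2/X)_+$ is at most $\min(Y,Y_1/X)$. Therefore

$$
\mathbb EW^2\le\mathbb E\big[(Y_1/X)^{1/2}Y^{3/2}\big]\le\big(\mathbb EY_1\;\mathbb E[Y^3/X]\big)^{1/2}\le C\beta^2 .
$$

Since $Y\le W+Y_2/X$, the claim follows. ∎

From now on $\kappa=\kappa_n$, $e=e_n$ and $\bar P=\kappa(K+\kappa)^{-1}$.

**Lemma 4 (Approximate dual basis).** *For $l\in\{n-1,n-2\}$,*

$$
\mathbb E\big\|K^{1/2}\big(r_l/k_l-\bar P\phi/e\big)\big\|^2\le C\beta\eta^2/n .
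$$

*Proof.* Write $r=r_l$, $k=k_l$, $\rho=\rho_l$ and $X=k/e$. The bounds of Lemmas 1 and 3 still hold, since $e_l/e_n\to1$. Put $A_l=K^{1/2}P_l^\perp K^{1/2}$ and $\bar A=K^{1/2}\bar PK^{1/2}$. We bound the variance and the bias of $A_{l+1}$ in Hilbert–Schmidt norm.

Regard $\phi$ as neuron $l+1$. Then $P_{l+1}=P_l+r\otimes r/k$, so $\|A_l-A_{l+1}\|_{\rm HS}=\rho$. The Efron–Stein inequality gives

$$
\mathbb E\|A_{l+1}-\mathbb EA_{l+1}\|_{\rm HS}^2\le n\,\mathbb E\rho^2\le C\beta\eta^2n\kappa^2 .
$$

For the bias, the leave-one-out residuals divided by their squared norms form the basis dual to the neurons. Hence $\mathbb EP_{l+1}=(l+1)\mathbb E[r\otimes\phi/k]$. Independence gives $\mathbb EP_l^\perp K=\mathbb E[r\otimes\phi]$. Substitute both into the expectation of

$$
(P_{l+1}^\perp-\bar P)(K+\kappa)=P_{l+1}^\perp K-\kappa P_{l+1}.
$$

With $\xi=1-(l+1)/(nX)$ and $v=K^{1/2}(K+\kappa)^{-1}\phi$, the result is

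$$
\mathbb EA_{l+1}-\bar A=\mathbb E\big[\xi\,K^{1/2}r\otimes v\big]-\mathbb E[A_l-A_{l+1}]\,K(K+\kappa)^{-1}.
$$

The second term has norm at most $\mathbb E\rho$. Since $\mathbb E\,v\otimes v\preceq I$, Cauchy–Schwarz in each coordinate of $K^{1/2}r$ bounds the squared norm of the first term by

$$
\mathbb E\big[\xi^2\langle r,Kr\rangle\big]\le e\,\|\rho\|_2\,\|\xi^2X\|_2\le C\delta^2n\kappa^2 .
$$

Here we used $\xi^2X\le2(X-1)(1-X^{-1})+2/(n^2X)$ and Lemma 1. Combining these estimates, and using that $\phi$ is independent of $P_l$,

$$
\mathbb E\|K^{1/2}(r-\bar P\phi)\|^2=\mathbb E\|A_l-\bar A\|_{\rm HS}^2\le C\beta\eta^2n\kappa^2 .
$$

To finish, write $r/k-\bar P\phi/e=e^{-1}\big[(r-\bar P\phi)+(X^{-1}-1)r\big]$. The last term obeys the bound just proved for $\xi r$, and $n\kappa^2/e^2=1/n$. ∎

### B.2 Coefficients and conditioning

Put $K_\pm=\mathbb E[R^{\pm2}\phi\otimes\phi]$, so that $K/C\preceq K_\pm\preceq CK$. Define

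$$
Q_n=\frac n{e^2}\operatorname{tr}(K_+\bar PK_-\bar P).
$$

The trace is within constant factors of $\operatorname{tr}(K\bar P)^2$, which lies between $\kappa^2D_2(B\kappa)$ and $\kappa^2D_2(\kappa/B)$. Thus $\beta/C\le Q_n\le C\beta$.

For the Gaussian initialization, $K=K_+=K_0$ and $K_-=\frac{d+1}{d-1}K_0$. In that case

$$
Q_n\to\frac{3(d+1)}{(d+3)(d-1)} .
$$

Let $c(g)$ be the coefficient vector of the projection of $g$ onto $h_1,\dots,h_n$. Let $c^{(i)}$ be that of $h_i$ onto the other $n-1$ neurons.

**Lemma 5 (Coefficient norms).** *If $g\sim\mathcal N(0,K_+)$ is independent of the neurons, then*

$$
\mathbb E\big|\|c(g)\|^2-Q_n\big|\le C\beta\eta,\qquad
\mathbb E\Big|\frac1n\sum_i\|c^{(i)}\|^2-Q_n\Big|\le C\beta\eta .
$$

*Proof.* Let $r^{j}$ be the residual of $\phi_j$ against the other neurons. Then $c_j(g)=\langle g,r^j\rangle/(R_j\|r^j\|^2)$. Put $\bar c_j(g)=\langle g,\bar P\phi_j\rangle/(R_je)$. For any $g$ that is independent of the neurons and has $\mathbb E\,g\otimes g=K_+$, Lemma 4 gives

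$$
\mathbb E\|c(g)-\bar c(g)\|^2\le C\beta\eta^2,\qquad\mathbb E\|\bar c(g)\|^2=Q_n . \tag{8}
$$

The first bound also applies to $c^{(i)}$, with $g=h_i$ and $l=n-2$. By Cauchy–Schwarz, replacing $c$ by $\bar c$ in either claim costs at most $C\beta\eta$. It remains to show that the resulting quantities have vanishing variance.

By (3) and $\bar PK\bar P\preceq\kappa\bar P$, for every $w$,

$$
\langle\phi_w,\bar P\phi_w\rangle\le Be,\qquad\langle\phi_w,\bar PK_\pm\bar P\phi_w\rangle\le Ce^2/n .
$$

Given the neurons, $\bar c(g)$ is Gaussian with covariance $\Gamma_{ij}=\langle\phi_i,\bar PK_+\bar P\phi_j\rangle/(e^2R_iR_j)$. The diagonal entries are independent and satisfy $\Gamma_{jj}\le CR_j^{-2}/n$. Since $\|K_-^{1/2}\bar PK_+^{1/2}\|\le C\kappa$, we have $\mathbb E[\Gamma_{ij}^2\mid u_j]\le C\Gamma_{jj}/n^2$ for $i\ne j$. Therefore

$$
\operatorname{Var}\|\bar c(g)\|^2=\operatorname{Var}(\operatorname{tr}\Gamma)+2\,\mathbb E\|\Gamma\|_{\rm HS}^2\le C/n .
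$$

In the second claim the replacement is $n^{-1}\sum_{i\ne j}t_{ij}$, where $t_{ij}=R_i^2R_j^{-2}\langle\phi_i,\bar P\phi_j\rangle^2/e^2$. Its mean is $(1-1/n)Q_n$. The conditional mean of $t_{ij}$ given either neuron has second moment at most $C/n^2$, and $\mathbb Et_{ij}^2\le C/n$. Summing covariances over pairs that share one or two indices bounds the variance by $C/n$. ∎

The next lemma is a spectral splitting argument of the kind used by Barzilai and Shamir (2024).

**Lemma 6 (Smallest eigenvalue).** *With probability tending to one, the Gram matrix of $\phi_1,\dots,\phi_n$ has smallest eigenvalue at least $n^{-2.1\beta}$.*

*Proof.* Let $J=\lceil n^2\log n\rceil$, and let $\Pi$ project onto the eigenspaces of $K_0$ with eigenvalue at most $\mu_J$. The Gram matrix dominates the matrix $(\langle\phi_i,\Pi\phi_j\rangle)$. By (3), every diagonal entry of the latter equals

$$
t=\operatorname{tr}K_0\Pi\ge\sum_{i>J}\mu_i=n^{-2\beta-o(1)} .
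$$

Its off-diagonal part has expected squared Hilbert–Schmidt norm at most $B^2n^2\mu_Jt=O(n^2t^2/J)=o(t^2)$. So its smallest eigenvalue exceeds $t/2$ with probability tending to one. ∎

### B.3 Formal statement and proof of Theorem 1: wide plateau

**Theorem.** *Under Assumption 1, let $d\ge d_0(B)$. If $m\to\infty$ and $n\ge m^{1+5\beta}$, then $\lambda^\star\to\lambda_0$ in probability.*

*Proof.* Let $\mathsf K_\infty$ be the mean of $\mathsf K_n$ given the inputs. Then

$$
\Delta:=\|\mathsf K_n-\mathsf K_\infty\|_{\rm HS}=O_P(m/\sqrt n)=O_P(m^{1/2-2.5\beta}).
$$

Because $\phi_w(x)=\phi_x(w)$, we have $\mathsf K_\infty\succeq B^{-2}(\langle\phi_{x_i},\phi_{x_j}\rangle)$, and Lemma 6 applies to the inputs. Let $\nu_i$ be the eigenvalues of $\mathsf K_n$, and put $\mathcal I=\sum_i\min(1,\nu_i)^2$. By the Hoffman–Wielandt inequality,

$$
\sqrt{\mathcal I}\ge B^{-2}m^{1/2-2.1\beta}-\Delta
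$$

with probability tending to one. Thus $\mathcal I\to\infty$ in probability and $\Delta=o_P(\sqrt{\mathcal I})$.

Put $v=1/\lambda$, $v_0=1/\lambda_0$, $\Sigma_v=v\mathsf K_n+\tau^2I$ and $M_v=\mathsf K_n\Sigma_v^{-2}$. The score is

$$
s(v):=2\,d\mathcal E/dv=y^\top M_vy-\operatorname{tr}M_v\Sigma_v .
$$

Given inputs and neurons, $y$ is centred Gaussian with covariance $\Sigma=\Sigma_{v_0}+v_0(\mathsf K_\infty-\mathsf K_n)$. The conditional mean of $s(v)$ is

$$
(v_0-v)\operatorname{tr}M_v\mathsf K_n+v_0\operatorname{tr}M_v(\mathsf K_\infty-\mathsf K_n).
$$

Uniformly on the search interval, $\operatorname{tr}M_v\mathsf K_n$ is of order $\mathcal I$ and $\|M_v\|_{\rm HS}=O(\sqrt{\mathcal I})$. The second term is therefore $o_P(\mathcal I)$.

The conditional variance is $2\|M_v^{1/2}\Sigma M_v^{1/2}\|_{\rm HS}^2=O(\mathcal I+\Delta^2)$. The same bound holds for $s'(v)$, because $0\preceq-\partial_vM_v\preceq2M_v/v$. Integrating in $v$ shows that the centred score is $O_P(\sqrt{\mathcal I})$ uniformly. Hence

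$$
s(v)=(v_0-v)\operatorname{tr}M_v\mathsf K_n+o_P(\mathcal I)
$$

uniformly, and every maximizer converges to $v_0$.

For the fixed-checkpoint score, put $q=n\|\hat c_{\lambda_0}\|^2$. The function $\gamma(\lambda)-\lambda q$ equals $-v_0s(v_0)=o_P(\mathcal I)$ at $\lambda_0$, and its slope is at most $-q$. Moreover $\lambda_0q=\gamma(\lambda_0)+o_P(\mathcal I)$ is at least of order $\mathcal I$. So its zero converges to $\lambda_0$. ∎

### B.4 Formal statements and proofs of Theorems 2 and 3: narrow plateau and correction

**Theorem.** *Under Assumption 1, let $d\ge d_0(B)$. If $n\to\infty$ and $m\ge n^{1+5\beta}$, then*

$$
\limsup\ \mathbb E\Big|\frac{\lambda_0}{Q_n\lambda^\star}-1\Big|\le C\eta .
$$

*Here $\beta/C\le Q_n\le C\beta$. For the Gaussian initialization, the bound also holds with $3/d$ in place of $Q_n$. For every $0<t\le1$,*

$$
\limsup\ \mathbb P\big(|\lambda^{\rm corr}/\lambda_0-1|>t\big)\le C\eta/t .
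$$

*Proof.* Let $G=(\langle h_i,h_j\rangle)$, $\widehat G=H^\top H/m$, $\sigma=\lambda_{\min}(G)$ and $c=c(f)$.

*The empirical Gram matrix.* Since $\mathbb ER^{-d}<\infty$, we have $\min_jR_j^2\ge n^{-2/d}$ with probability tending to one. Lemma 6 then gives $\sigma\ge n^{-2.8\beta}$. Writing $h(x)=(h_j(x))_j$, it follows that

$$
L:=\sup_x\|h(x)\|^2/\sigma=O_P(n^{1+2.8\beta}).
$$

Given the neurons, the vectors $G^{-1/2}h(x_i)$ are independent and isotropic, with squared norm at most $L$. For such vectors the matrix Chernoff bound (Tropp, 2015, Theorem 5.1.1) gives

$$
\mathbb P(\widehat G\not\succeq G/2)\le ne^{-m/(8L)},
$$

which tends to zero. We work on the event $\widehat G\succeq G/2$.

*The fitted head.* The least-squares head $\hat c_0$ satisfies $\hat c_0-c=\widehat G^{-1}\zeta$, where

$$
\zeta=\frac1m\sum_ih(x_i)\big(y_i-c\cdot h(x_i)\big).
$$

Given $f$ and the neurons, the summands are independent and centred. Hence

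$$
\|\hat c_0-c\|^2\le\frac4\sigma\,\zeta^\top G^{-1}\zeta,\qquad
\mathbb E[\zeta^\top G^{-1}\zeta\mid f,u]\le\frac{n\tau^2+L\|P_n^\perp f\|^2}m . \tag{9}
$$

By Lemma 1, $\|P_n^\perp f\|^2=O_P(n^{-\beta})$. So $\|\hat c_0-c\|^2=O_P(n^{-0.4\beta})$.

The ridge added to $\widehat G$ at precision $\lambda$ is $n\lambda\tau^2/m=O(n^{-5\beta})$, which is $o_P(\sigma)$. Also $\|c\|=O_P(1)$ by Lemma 5. Therefore $\gamma(\lambda)/n\to1$ and $\|\hat c_\lambda-c\|\to0$ in probability, uniformly on $\Lambda$.

*The selected precision.* For either criterion, the right side of (1) equals $n(1-\lambda\|c\|^2+o_P(1))$, uniformly on $\Lambda$. Thus $1/\lambda^\star$ is within $o_P(1)$ of $\|c\|^2$ clipped to the interval $\{1/\lambda:\lambda\in\Lambda\}$. For $d\ge d_0(B)$ that interval contains $Q_n/\lambda_0$, so clipping does not increase the distance to this point. Since $1/\lambda^\star$ is bounded,

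$$
\mathbb E|\lambda_0/\lambda^\star-Q_n|\le\mathbb E\big|\lambda_0\|c\|^2-Q_n\big|+o(1).
$$

Lemma 5, applied to $g=\sqrt{\lambda_0}f$, proves the first assertion. The statements about $Q_n$ follow from Section B.2.

*The correction.* Apply (9) with $h_i$ as a noiseless response and the other neurons as regressors. Principal submatrices inherit the bounds on $\sigma$, $L$ and $\widehat G$. By Lemma 1, the population residual of $h_i$ has expected squared norm $O(n^{-\beta})$. Averaging over $i$ gives

$$
\widehat Q_n=\frac1n\sum_i\|c^{(i)}\|^2+o_P(1).
$$

By Lemma 5 and Markov's inequality, both $\widehat Q_n/Q_n$ and $\lambda_0/(Q_n\lambda^\star)$ lie within $t/4$ of one, except with probability $C\eta/t+o(1)$. Their ratio is $\lambda^{\rm corr}/\lambda_0$. ∎

### B.5 Formal statement and proof of Proposition 1: cost of the bias

**Proposition.** *For the Gaussian initialization, let $V_m(\lambda)$ be the infinite-width posterior variance of $f(x)$ at precision $\lambda$, averaged over the training inputs and a uniform $x$. For every $t>0$,*

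$$
V_m(t\lambda_0)/V_m(\lambda_0)\to t^{-1/\alpha}.
$$

*At $t=1/\beta$ the limit lies in $[\beta,(1+2\delta)\beta]$. No estimator of $f$ has mean squared error below $V_m(\lambda_0)$.*

*Proof.* This follows from a standard learning-curve asymptotic (compare Le Gratiet and Garnier, 2015), which we derive for completeness. Put $z=\lambda\tau^2$ and define $\ell$ as in (6), with the $m$ inputs in place of the directions. Then $V_m(\lambda)=\tau^2\mathbb E\ell$. Convexity of the inverse gives $\mathbb E\ell\ge D_1(z/m)/m$.

The variable $\ell$ is bounded and decreases when inputs are added. By (6) it tends to zero in probability. The argument for (5) then shows that $\mathbb P(\ell>\epsilon)$ decays exponentially in $m$ for each $\epsilon>0$. A second use of (6) gives $\mathbb E\ell\le(1+\epsilon+o(1))D_1(z/m)/m$.

Hence $V_m(\lambda)\sim\tau^2D_1(\lambda\tau^2/m)/m$, which gives the limit. Finally, $V_m(\lambda_0)$ is the Bayes risk. ∎

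### B.6 Formal statement and proof of Corollary 1: tempered overfitting

**Corollary.** *There are absolute constants $\beta_0$ and $C$ with the following property. Let a continuous positive-semidefinite dot-product kernel on a sphere have eigenvalues $\mu_i\sim ai^{-1-\beta}$, with $0<\beta\le\beta_0$. Let $\hat g_n$ be its minimum-norm interpolant of independent, centred, unit-variance noise at $n$ independent uniform points. Then*

$$
\limsup_{n\to\infty}\Big|\frac{\mathbb E\|\hat g_n\|_{L^2}^2}{\beta}-1\Big|\le C\sqrt\beta\log^3(1/\beta).
$$

ReLU neural tangent kernels on $S^d$ have such a spectrum, with $\beta=1/d$ (Bietti and Bach, 2021).

*Proof.* Let $\phi_w$ be the feature map of the kernel, and take $R=1$. If the noise values are $\varepsilon_j$, then $\hat g_n(w)=\sum_j\varepsilon_jc_j(\phi_w)$. Hence $\mathbb E\|\hat g_n\|_{L^2}^2=\mathbb E\|c(\phi)\|^2$. Apply (8) with $g=\phi$, and note that $Q_n=D_2(\kappa_n)/n\to\beta/(1+\beta)$. ∎
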